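# A short convergence proof for the majorize-minimize line search for barrier functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chouzenoux, Moussaoui and Idier introduced a majorize-minimize line search for criteria with a logarithmic, entropic or power barrier on linear constraints. We give a short, self-contained proof of their convergence results, for any fixed number $J$ of subiterations. The hypotheses are theirs: a bounded level set away from the boundary, a Lipschitz gradient near that set, and quadratic majorants of the smooth term satisfying a nondegeneracy condition. Two estimates on a single subiteration yield the stepsize bounds, the Armijo and Zoutendijk conditions, and the convergence of gradient related methods. A single argument then gives $\liminf\|\nabla F(x_k)\|=0$ for all the sign-corrected conjugate gradient methods they consider. As in their work, strong convexity is assumed for formulas with a Hestenes-Stiefel component. Their extra hypotheses for the Fletcher-Reeves, Dai-Yuan and PRP+ formulas turn out to be unnecessary.

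## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal C}\ \{F(x)=P(x)+\mu B(x)\},\qquad B(x)=\sum_{i=1}^m\psi_i(C_i(x)),\qquad \mu>0. \tag{1}$$

Here $C_i(x)=a_i^Tx+\rho_i$ with $a_i\ne0$, and $P$ is differentiable on $\mathcal C=\{x\in\mathbb R^n\mid C_i(x)>0\ \forall i\}$. Each $\psi_i(u)$ is a positive multiple of $-\log u$, of $u\log u$, or of $-u^r$ with $0<r<1$. A descent method for (1) generates iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad g_k^Td_k<0,\qquad g_k=\nabla F(x_k). \tag{2}$$

For smooth criteria, closed-form stepsizes $\alpha_k$ can replace a search for the Wolfe conditions ([3, 4]). One such stepsize results from $J$ successive minimizations of quadratic majorants ([5]). A parabola cannot follow the singularity of $B$, and models with a logarithmic term were used for interpolation in [6]. Chouzenoux, Moussaoui and Idier ([1], see also [2]) showed that a model of that shape can be made a majorant. Their main result is that the resulting majorize-minimize (MM) line search ensures the convergence of the classical descent methods for every $J$ ([1, Properties 4–7, Theorems 1–3]).

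The proof in [1] obtains the majorization from an inequality on third derivatives. It estimates the first step from its radical expression, and propagates the Armijo condition by induction on the subiterations. It also relies on three outside sources: the capture theorem of [7], the analysis of [5] for one group of conjugacy formulas, and two theorems from [8] for the other group.

The present proof needs none of these steps. We compare second derivatives to get the majorization, and we read the size of a substep directly from its optimality equation. The Armijo condition then follows from the Cauchy-Schwarz inequality, with a constant of order $J^{-1/2}$, whereas that of [1] decays geometrically. All conjugacy formulas are treated by projecting $d_k$ along $g_k$ and orthogonally to $g_k$. Only elementary calculus is used.

Several ingredients have precedents. Estimating each subiteration by its own length is done for quadratic majorants in [9, Lemmas 3 and 4]. The decrease estimate in (9) below, and the use of a Lipschitz minorant to bound the stepsize from below, come from [1] and are reproved here. For conjugate gradients, we borrow inequality (19) from the strong Wolfe analysis of [10], products of conjugacy parameters from [11], and the Dai-Yuan identity from [12]. The fact that vanishing steps force $\beta_k\to0$ for Polak-Ribière type formulas is also classical ([13, 3, 4, 5]).

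The assumptions are stated in §2. One subiteration is analysed in §3 and the complete line search in §4. Convergence is proved in §5.

## 2 Preliminaries

**Assumption 1.** The level set $\mathcal L_0=\{x\in\mathcal C\mid F(x)\le F(x_0)\}$ has a bounded open neighborhood $\mathcal V$ on which $\nabla F$ is Lipschitz with constant $L>0$ and $C_i\ge\varepsilon_0>0$ for all $i$.

This is Assumption 1 of [1] together with inequality (8) of [1], which is presented there as a consequence of the barrier property. We list it explicitly to exclude a term $P$ that cancels the barrier, as in $F(x)=x$ on $(0,\infty)$. Under Assumption 1, $\mathcal L_0$ is compact, and $\|\nabla F\|\le\eta$ on $\mathcal L_0$ for some $\eta>0$.

**Assumption 2** ([1, Assumptions 4 and 5]). There are symmetric matrices $M(z)$, $z\in\mathcal V$, with eigenvalues in a fixed interval $[\nu_1^M,\nu_2^M]\subset[0,\infty)$, such that

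$$P(x)\le Q(x,z):=P(z)+(x-z)^T\nabla P(z)+\tfrac12(x-z)^TM(z)(x-z),\qquad\forall x,z\in\mathcal V.$$

In addition, either $\nu_1^M>0$ or the vectors $a_i$ span $\mathbb R^n$.

**Assumption 3** ([1, Assumption 3]). There is $\lambda>0$ such that $(\nabla F(x)-\nabla F(z))^T(x-z)\ge\lambda\|x-z\|^2$ for all $x,z\in\mathcal V$.

Assumption 3 is used only in Theorem 3(c).

For all three kinds of barrier,

$$\ddot\psi_i(u)=\kappa_iu^{-p_i}\quad\text{for some }\kappa_i>0,\ p_i\in[1,2]. \tag{3}$$

By compactness, the coefficients in $\nabla^2B(z)=\sum_i\ddot\psi_i(C_i(z))\,a_ia_i^T$ lie between two positive constants on $\mathcal L_0$. Assumption 2 therefore provides $0<\nu_{\min}\le\nu_{\max}$ such that

$$\nu_{\min}\le e^T\big(M(z)+\mu\nabla^2B(z)\big)e\le\nu_{\max},\qquad\forall z\in\mathcal L_0,\ \|e\|=1. \tag{4}$$

We set

$$\delta=\frac{\varepsilon_0}{\max_i\|a_i\|},\qquad \nu=\nu_{\max}+\frac\eta\delta,\qquad q=1+\frac L{\nu_{\min}}.$$

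## 3 The MM line search for barrier functions

### 3.1 Construction of the majorant

Let $x\in\mathcal L_0$, let $d$ be a descent direction at $x$, and put $f(\alpha)=F(x+\alpha d)$. The line search computes $\alpha^0=0,\alpha^1,\dots,\alpha^J$ and returns $\alpha^J$. We describe one subiteration in terms of the distance travelled downhill from $z=x+\alpha^jd\in\mathcal L_0$.

If $\dot f(\alpha^j)=0$, then $\alpha^{j+1}=\alpha^j$. Otherwise, choose $e=\pm d/\|d\|$ so that $s=-e^T\nabla F(z)>0$. The distance from $z$ to the boundary along $e$ is

$$\tau=\min_{i\,|\,a_i^Te<0}\frac{C_i(z)}{|a_i^Te|}\in[\delta,\infty].$$

With $w_i=\mu\,(a_i^Te)^2\,\ddot\psi_i(C_i(z))$, define

$$v=e^TM(z)e+\sum_{i\,|\,a_i^Te>0}w_i,\qquad w=\sum_{i\,|\,a_i^Te<0}w_i .$$

Then $v,w\ge0$, and $v+w\in[\nu_{\min},\nu_{\max}]$ by (4). The majorant is

$$h(t)=F(z)-st+\tfrac12vt^2-w\tau^2\big[\log(1-t/\tau)+t/\tau\big],\qquad0\le t<\tau. \tag{5}$$

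We have $\tau=\infty$ exactly when $w=0$. In that case the last term is omitted and $1/\tau$ is read as $0$. The derivative

$$\dot h(t)=-s+vt+\frac{wt}{1-t/\tau} \tag{6}$$

is convex and increases strictly from $-s$ to $+\infty$. Its unique zero $t^*\in(0,\tau)$ minimizes $h$, and $\alpha^{j+1}$ is defined by

$$x+\alpha^{j+1}d=z+t^*e. \tag{7}$$

This is the recurrence (16) of [1], whose parameters are $m^j=v\|d\|^2$, $\bar\alpha^j-\alpha^j=\pm\tau/\|d\|$ and $\gamma^j=(\bar\alpha^j-\alpha^j)w\|d\|^2$. The majorant of [1] also has an uphill branch. That branch lies above $F(z)$, so it plays no part in the minimization.

### 3.2 Properties of one subiteration

**Lemma 1.** *Under Assumptions 1 and 2, let $z\in\mathcal L_0$ and $s>0$ be as above. Then*

$$F(z+te)\le h(t)\le F(z),\qquad\forall t\in[0,t^*], \tag{8}$$

*and*

$$\nu_{\min}t^*\le s\le\nu t^*,\qquad F(z)-F(z+t^*e)\ge\tfrac12st^*. \tag{9}$$

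*Proof.* Let $0\le t<\tau$. The ratio $C_i(z+te)/C_i(z)$ is at least $1$ if $a_i^Te\ge0$, and at least $1-t/\tau$ otherwise. By (3), the function $\varphi(t)=Q(z+te,z)+\mu B(z+te)$ satisfies

$$\ddot\varphi(t)\le v+w(1-t/\tau)^{-2}=\ddot h(t).$$

Since $\varphi$ and $h$ have the same value and slope at $0$, we get $\varphi\le h$. Hence (8) holds at every $t\in[0,t^*]$ for which $z+te\in\mathcal V$. On $[0,t^*]$, the open condition $z+te\in\mathcal V$ is thus equivalent to the closed condition $z+te\in\mathcal L_0$. It holds at $t=0$, so it holds on the whole interval. This proves (8).

The equation $\dot h(t^*)=0$ shows that $0\le s-vt^*\le\eta$, and it can be rearranged as

$$\frac s{t^*}=v+w+\frac{s-vt^*}\tau .$$

The right-hand side lies in $[\nu_{\min},\nu]$. Finally, the convex function $\dot h$ lies below its chord, so

$$F(z+t^*e)-F(z)\le\int_0^{t^*}\dot h(t)\,dt\le\tfrac12t^*\big(\dot h(0)+\dot h(t^*)\big)=-\tfrac12st^*.\qquad\square$$

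## 4 Properties of the stepsize

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $J\ge1$, $x\in\mathcal L_0$ and $\sigma=-\nabla F(x)^Td>0$. Then the stepsize $\alpha=\alpha^J$ is well defined, $x+\alpha d\in\mathcal L_0$, and*

$$F(x)-F(x+\alpha d)\ge\frac{\sigma^2}{2\nu\|d\|^2}, \tag{10}$$

$$F(x)-F(x+\alpha d)\ge c_1\alpha\sigma, \tag{11}$$

$$\frac{c_{\min}}{\nu}\,\frac{\sigma}{\|d\|^2}\le c_{\min}\alpha^1\le\alpha\le\frac{q^J-1}L\,\frac\sigma{\|d\|^2}, \tag{12}$$

*where*

$$c_1=\frac1{2+2\sqrt{(J-1)\nu/\nu_{\min}}},\qquad c_{\min}=\frac1{1+\sqrt q}.$$

*Proof.* The trial points do not depend on the length of $d$, so we may take $\|d\|=1$. Put

$$s_j=|\dot f(\alpha^j)|,\qquad t_j=|\alpha^{j+1}-\alpha^j|,\qquad\Delta=f(0)-f(\alpha),$$

so that $s_0=\sigma$ and $t_0=\alpha^1>0$. By (8), every trial point lies in $\mathcal L_0$. By (9), which is trivially true when $s_j=t_j=0$,

$$\nu_{\min}t_j\le s_j\le\nu t_j\quad(0\le j<J),\qquad\sum_{j=0}^{J-1}s_jt_j\le2\Delta. \tag{13}$$

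*Sufficient decrease.* From (13), $s_0^2\le\nu s_0t_0\le2\nu\Delta$, which is (10). Also $\sum_jt_j^2\le2\Delta/\nu_{\min}$. The Cauchy-Schwarz inequality now gives (11):

$$s_0\alpha\le s_0t_0+s_0\sum_{j=1}^{J-1}t_j\le2\Delta+\sqrt{2\nu\Delta}\,\sqrt{2(J-1)\Delta/\nu_{\min}}=\Delta/c_1.$$

*Upper bound.* Since $s_{j+1}\le s_j+Lt_j\le qs_j$, we have $\alpha\le\sum_{j<J}s_j/\nu_{\min}\le s_0(q^J-1)/L$.

*Lower bound.* For $j\ge1$, (8) gives $f\le f(\alpha^1)<f(0)$ on the segment joining $\alpha^j$ to $\alpha^{j+1}$. None of these segments contains $0$, so $\alpha>0$. Together with $[0,\alpha^1]$ they cover $[0,\alpha]$. Thus $x+td\in\mathcal L_0$ and $\dot f(t)\ge-s_0-Lt$ for $t\in[0,\alpha]$. Integration yields

$$s_0t_0\le2\Delta\le2s_0\alpha+L\alpha^2.$$

Divide by $s_0t_0$ and set $\xi=\alpha/t_0$. As $Lt_0/s_0\le q-1$, we obtain $1\le2\xi+(q-1)\xi^2$, that is, $(1-\xi)^2\le q\xi^2$. Hence $\xi\ge c_{\min}$. The remaining inequality in (12) is $t_0\ge s_0/\nu$. $\square$

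Inequality (11) is the Armijo (first Wolfe) condition of [1, Property 5], with the same value $c_1=1/2$ when $J=1$. Inequality (12) provides the stepsize bounds that are the subject of [1, Properties 4 and 6, Lemma 7].

## 5 Convergence results

From now on, $J\ge1$ is fixed and $\alpha_k$ in (2) is the MM stepsize of §3.1. A run that reaches $g_k=0$ stops at a stationary point, so we only consider infinite runs. By Theorem 1, all iterates lie in $\mathcal L_0$. We write

$$\sigma_k=-g_k^Td_k>0,\qquad y_k=g_{k+1}-g_k,$$

and we denote by $\theta_k\in[0,\pi/2)$ the angle between $d_k$ and $-g_k$.

### 5.1 Zoutendijk condition

**Property 1.** *Under Assumptions 1 and 2,*

$$\sum_{k\ge0}\|g_k\|^2\cos^2\theta_k=\sum_{k\ge0}\frac{\sigma_k^2}{\|d_k\|^2}\le2\nu\Big(F(x_0)-\min_{\mathcal L_0}F\Big)<\infty. \tag{14}$$

*Moreover,*

$$y_k\to0\qquad\text{and}\qquad|g_{k+1}^Td_k|\le q^J\sigma_k. \tag{15}$$

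*Proof.* Summing (10) gives (14). By (12), $\|y_k\|\le L\alpha_k\|d_k\|\le(q^J-1)\sigma_k/\|d_k\|$, which tends to $0$ by (14). The same bound gives $|g_{k+1}^Td_k|\le\sigma_k+\|y_k\|\|d_k\|\le q^J\sigma_k$. $\square$

### 5.2 Gradient related algorithms

Following [14], the directions are called *gradient related* if, along each subsequence on which $x_k$ converges to a nonstationary point, $d_k$ is bounded and $\liminf\sigma_k>0$.

**Theorem 2.** *Under Assumptions 1 and 2, if the directions are gradient related, then $g_k\to0$.*

*Proof.* Otherwise, since $\mathcal L_0$ is compact, some subsequence converges to a nonstationary point. Along it, $\liminf\sigma_k/\|d_k\|>0$, which contradicts (14). $\square$

### 5.3 Conjugate gradient methods

The nonlinear conjugate gradient (NLCG) algorithm of [1] takes $d_0=-g_0$ and

$$\tilde d_k=-g_k+\beta_kd_{k-1},\qquad d_k=-\operatorname{sign}(g_k^T\tilde d_k)\,\tilde d_k. \tag{16}$$

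If $\beta_k$ is undefined or $g_k^T\tilde d_k=0$, then (16) produces no descent direction, and we restart with $d_k=-g_k$. This convention leaves unchanged the runs studied in [1], where every $d_k$ is assumed to be a descent direction.

The first group of conjugacy formulas is the two-parameter family

$$\beta_k=\frac{g_k^Ty_{k-1}}{D_k},\qquad D_k=(1-\mu_k-\omega_k)\|g_{k-1}\|^2+\mu_k\,d_{k-1}^Ty_{k-1}+\omega_k\,\sigma_{k-1}, \tag{17}$$

with $\mu_k,\omega_k\ge0$ and $\mu_k+\omega_k\le1$. The choices $(\mu_k,\omega_k)=(0,0)$, $(0,1)$ and $(1,0)$ give the Polak-Ribière-Polyak (PRP), Liu-Storey (LS) and Hestenes-Stiefel (HS) methods. The second group consists of the Fletcher-Reeves, Dai-Yuan and truncated PRP formulas:

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad\beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\qquad\beta_k^{\rm PRP+}=\max(\beta_k^{\rm PRP},0).$$

**Theorem 3.** *Under Assumptions 1 and 2, the NLCG algorithm with the MM stepsize satisfies $\liminf_{k\to\infty}\|g_k\|=0$ in each of the following cases:*

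*(a) $\beta_k$ is given by the FR formula, the DY formula or the PRP+ formula;*

*(b) $\beta_k$ is given by (17) with $\mu_k=0$ for all $k$, which includes PRP and LS;*

*(c) $\beta_k$ is given by (17) with any admissible $\mu_k,\omega_k$, which includes HS, and Assumption 3 holds.*

*Proof.* Suppose, to the contrary, that $\|g_k\|\ge\gamma>0$ for all $k$. By (14), there is $k_0$ with $\sum_{k>k_0}\cos^2\theta_k\le3/4$. In particular, no restart occurs after $k_0$. For $k>k_0$, put $\Pi_k=\prod_{i=k_0+1}^k|\beta_i|$.

Projecting (16) orthogonally to $g_k$ gives $\|d_k\|\sin\theta_k\le|\beta_k|\,\|d_{k-1}\|$. Since $\prod_{i=k_0+1}^k\sin^2\theta_i\ge1-\sum_{i>k_0}\cos^2\theta_i\ge1/4$, it follows that

$$0<\|d_k\|\le2\|d_{k_0}\|\,\Pi_k. \tag{18}$$

Taking the scalar product of (16) with $g_k$ gives $\sigma_k=\big|\|g_k\|^2-\beta_kg_k^Td_{k-1}\big|$. By (15),

$$\big|\sigma_k-\|g_k\|^2\big|\le q^J|\beta_k|\,\sigma_{k-1}. \tag{19}$$

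Now (14) and (18) give the first limit below, and (19) then gives the second:

$$\frac{\sigma_k}{\Pi_k}\to0,\qquad\frac{\|g_k\|^2}{\Pi_k}\le\frac{\sigma_k}{\Pi_k}+q^J\frac{\sigma_{k-1}}{\Pi_{k-1}}\to0. \tag{20}$$

We show that each formula contradicts (20).

*FR.* The product telescopes, and $\|g_k\|^2/\Pi_k=\|g_{k_0}\|^2$ is a positive constant.

*DY.* Substituting $\|g_k\|^2=\beta_kd_{k-1}^Ty_{k-1}$ in the expression for $\sigma_k$ gives $\sigma_k=|\beta_k|\sigma_{k-1}$. Hence $\sigma_k/\Pi_k=\sigma_{k_0}$ is a positive constant.

*Family (17) and PRP+.* Since $\|g_k\|\ge\gamma$, (20) forces $\Pi_k\to\infty$. It is therefore enough to prove that $\beta_k\to0$.

The denominator $D_k$ is a convex combination of $\|g_{k-1}\|^2\ge\gamma^2$, of $\sigma_{k-1}$, and of $d_{k-1}^Ty_{k-1}$. The last quantity has weight zero in case (b). In case (c), Assumption 3 and (12) give

$$d_{k-1}^Ty_{k-1}\ge\lambda\alpha_{k-1}\|d_{k-1}\|^2\ge(\lambda c_{\min}/\nu)\,\sigma_{k-1}.$$

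In both cases $D_k\ge c\min(1,\sigma_{k-1})$ for some constant $c>0$. By (15),

$$|\beta_k|\le\frac{\epsilon_k}{\min(1,\sigma_{k-1})},\qquad\epsilon_k:=\frac{\eta\|y_{k-1}\|}c\to0. \tag{21}$$

This bound also holds for PRP+, because $|\beta_k^{\rm PRP+}|\le|\beta_k^{\rm PRP}|$. Inserting it in (19) yields

$$\big|\sigma_k-\|g_k\|^2\big|\le q^J\epsilon_k\max(1,\sigma_{k-1}). \tag{22}$$

Thus $\sigma_k\le\eta^2+\frac12(1+\sigma_{k-1})$ for large $k$, so the sequence $\sigma_k$ is bounded. The right-hand side of (22) then tends to $0$, which gives $\liminf\sigma_k\ge\gamma^2$. By (21), $\beta_k\to0$. $\square$

Cases (b) and (c) are Theorem 2 of [1]. Case (a) is Theorem 3 of [1] with two hypotheses removed. The first is condition (30) of [1], which requires the derivative of the quadratic majorant to dominate that of $P$ along the search ray. The second is the convexity of $F$ for the DY method.

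## 6 Conclusion

Under Assumptions 1 and 2, the barrier enters the convergence analysis only through the curvature bounds (4) and Lemma 1. Each substep has a length comparable to the current slope, and it achieves at least half of the decrease predicted by that slope. Together with (8), these facts give the stepsize bounds and the convergence theorems of [1] for every fixed $J$, with Assumption 3 needed only when $\mu_k\neq0$ in (17).

We have not addressed the question, raised in [1], of level sets that reach the boundary of $\mathcal C$, as can happen with the entropic barrier. Assumption 1 fails there, and a different argument would be needed.
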